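\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\FW}{\mathrm{FW}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ks}{K^{\mathrm{sym}}}
\newcommand{\Kc}{K^{\mathrm{chol}}}

\title{On the number of rescalings in feasible methods for semidefinite programming that use the factor width cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods for semidefinite programs (SDPs) of order $n$ rescale the current iterate to the identity and then move to a feasible matrix of factor width $k$. We study the least number of such steps that is needed, in the worst case, to get from the central point with parameter $\eta_0$ to an $\varepsilon$-optimal solution. Let $T=\log(n/(\eta_0\varepsilon))\ge\log n$, let $k\ge2$, and let $n/k$ exceed an absolute constant. If one rescales by the symmetric square root, as Kirschner and de Klerk do [arXiv:2301.06368], the number is of order $T\sqrt n/\min\{k,\sqrt{k\log(en/k)}\}$. If one rescales by the Cholesky factor, as Ahmadi and Hall do, it is sublinear in $T$: for constant $k$ it is of order $\sqrt n\,T^{3/4}$ when $T\le n^2$, and of order $n^2\log(2T/n^2)$ when $T\ge n^2$. The lower bounds hold however the steps are chosen. The upper bounds are existence statements, built from an optimal solution. On the way we determine, up to a constant factor, the largest spectral norm ball around the identity that lies in the factor width cone.
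\end{abstract}

\section{Introduction}\label{sec:intro}
A common way to make a large semidefinite program (SDP) tractable is to replace the cone of positive semidefinite (psd) matrices by the smaller cone of matrices of factor width $k$ \cite{Boman,AM}. To recover the lost accuracy, Ahmadi and Hall \cite{AH} change the basis by the Cholesky factor of the last solution and solve again; see \cite{LZ} for a block version. Roig-Solvas and Sznaier \cite{RS} obtained a globally convergent method of this kind for $k=2$. Kirschner and de Klerk \cite{KdK} gave a predictor-corrector algorithm for every $k\ge2$ dividing the order $n$ of the matrix variable. It rescales by the symmetric square root. Started near the central point with parameter $\eta_0$, and with its step size parameter fixed, it has the iteration bound
\begin{equation}\label{eq:kdk}
O\left(\binom{n-1}{k-1}n^{3/2}\,T\right),\qquad T:=\log\frac{n}{\eta_0\varepsilon},
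\end{equation}
for finding an $\varepsilon$-optimal solution. In this paper we ask how far \eqref{eq:kdk} can be lowered by any choice of the steps. We are not aware of published lower bounds for this question. We answer it up to an absolute constant when $T\ge\log n$ and $n/k$ is large enough. We also find that the answer depends on the square root that is used. With the symmetric root, every additional digit of accuracy has the same worst-case cost. With the Cholesky factor and constant $k$, the worst-case length of a shortest sequence of steps grows like $T^{3/4}$ at first and like $\log T$ eventually.

\subsection{Rescaling sequences}
Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices with $\langle X,Y\rangle=\tr(XY)$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the Hadamard product, and $X_{[i]}$ for the leading principal submatrix of order $i$. Logarithms are natural. Given $A_0\in\mathbb S^n$, a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ and $b\in\mathbb R^m$, consider
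\begin{equation}\label{eq:sdp}
v^*=\inf\{\langle A_0,X\rangle:\mathcal A(X)=b,\ X\succeq0\}.
\end{equation}
A feasible $X$ is \emph{$\varepsilon$-optimal} if $\langle A_0,X\rangle\le v^*+\varepsilon$. The factor width cone $\FW_n(k)$ consists of the sums of matrices $xx^T$ where $x\in\mathbb R^n$ has at most $k$ nonzero entries.

\begin{definition}
A \emph{rescaling sequence} of width $k$ and length $K$ is a sequence $X_0,\dots,X_K$ of feasible solutions of \eqref{eq:sdp} such that, for $\ell<K$,
\[
X_\ell=U_\ell U_\ell^T\succ0,\qquad X_{\ell+1}=U_\ell Y_\ell U_\ell^T,\qquad Y_\ell\in\FW_n(k).
\]
It follows the \emph{symmetric rule} if $U_\ell=X_\ell^{1/2}$ for all $\ell$. It follows the \emph{Cholesky rule} if every $U_\ell$ is lower triangular with positive diagonal.
\end{definition}

The iterates in \cite{KdK} follow the symmetric rule. Those in \cite{AH} follow the Cholesky rule, with $k=2$, as long as they are positive definite. Some rule has to be imposed. Any two psd matrices can be diagonalized by one congruence, so a free choice of $U_0$ would lead to any feasible point in a single step.

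\subsection*{Outline of the paper}
Sections \ref{sec:intro} and \ref{sec:results} describe the setting and the results, and the proofs follow in Sections \ref{sec:balls}--\ref{sec:complexity}. Section \ref{sec:balls} concerns the shape of the factor width cone near the identity. Section \ref{sec:pencil} concerns the motion of the Cholesky factor along a segment. In Section \ref{sec:complexity} we count steps, and in Section \ref{sec:discussion} we discuss what remains open.

\subsection{The factor width cone}
The cone $\FW_n(k)$ is closed, convex and increasing in $k$. Its dual $\FW_n(k)^*$ consists of the matrices $S$ with $x^TSx\ge0$ for all $x$ with at most $k$ nonzero entries. The distance of the dual from the psd cone is studied in \cite{BDMS,SP}, and the spectra of its elements in \cite{BDSS,JMPP,ABDLR}. The following fact is due, in a different normalization, to Ringbauer et al.\ \cite{Ringbauer}.

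\begin{lemma}\label{lem:dikin}
If $H\in\mathbb S^n$ and $\|H\|_F\le1$, then $I+H\in\FW_n(2)$.
\end{lemma}
\begin{proof}
Every $S\in\FW_n(2)^*$ has $S_{ii}\ge0$ and $S_{ij}^2\le S_{ii}S_{jj}$. Hence $\|S\|_F\le\tr S$ and $\langle S,I+H\rangle\ge0$.
\end{proof}

Our results are expressed through the function
\[
\rho(r,k):=\frac{\sqrt r}{\min\{k,\sqrt{k\log(er/k)}\}}\qquad(r\in\mathbb R,\ r\ge k\ge2).
\]
It equals $\max\{\sqrt r/k,\sqrt{x/\log(ex)}\}$ with $x=r/k$. Thus $\sqrt r/k\le\rho(r,k)\le\sqrt{r/k}$, and $\rho(r,k)\to\infty$ as $r/k\to\infty$, uniformly in $k$. Moreover,
\begin{equation}\label{eq:rho}
1\le\rho(r,k)\le\rho(r',k)\le\sqrt{r'/r}\;\rho(r,k)\qquad(k\le r\le r').
\end{equation}

\section{The central path and the number of steps}\label{sec:results}
For $\eta>0$, the \emph{central point} $z_\eta$ is the minimizer of $\eta\langle A_0,X\rangle-\log\det X$ over the positive definite feasible solutions. An \emph{instance} is a program \eqref{eq:sdp}, with any number of constraints, together with an $\eta_0>0$ for which $z_{\eta_0}$ exists.

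\begin{definition}
For an instance of order $n$ and $T>0$, put $\varepsilon=ne^{-T}/\eta_0$. Consider the least length of a rescaling sequence of width $k$ from $X_0=z_{\eta_0}$ to an $\varepsilon$-optimal solution. Its supremum over all instances of order $n$ is denoted by $\Ks(n,k,T)$ for the symmetric rule and by $\Kc(n,k,T)$ for the Cholesky rule.
\end{definition}

Below, $c$, $C$ and $C_0$ are positive absolute constants, which we have not tried to optimize.

\begin{assumption}\label{ass}
We have $k\ge2$, $n\ge C_0k$ and $T\ge\log n$, where $C_0$ is sufficiently large.
\end{assumption}

The last condition says that $\varepsilon\le1/\eta_0$.

\begin{theorem}\label{thm:sym}
Under Assumption \ref{ass},
\[
c\,T\rho(n,k)\le\Ks(n,k,T)\le C\,T\rho(n,k).
\]
\end{theorem}

Up to $T=(n/k)^2$, the Cholesky rule behaves like the symmetric rule for matrices of order $n/\sqrt T$.

\begin{theorem}\label{thm:chol}
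Under Assumption \ref{ass} the following hold.
\begin{enumerate}[(i)]
\item If $T\le(n/k)^2$, then
\[
c\,T\rho\big(n/\sqrt T,k\big)\le\Kc(n,k,T)\le C\,T\rho\big(n/\sqrt T,k\big).
\]
\item If $T\ge(n/k)^2$, then
\[
c\,\frac{n^2}{k^2}\log\left(2+\frac{Tk^2}{n^2}\right)\le\Kc(n,k,T)\le C\,n^2\log\left(2+\frac T{n^2}\right).
\]
\end{enumerate}
\end{theorem}

For constant factor width, which is the setting of \cite{KdK}, the bounds match in the whole range.

\begin{corollary}\label{cor:fixed}
Under Assumption \ref{ass}, and with implied constants depending only on $k$,
\[
\Ks(n,k,T)=\Theta\big(\sqrt n\,T\big),\qquad
\Kc(n,k,T)=\begin{cases}\Theta\big(\sqrt n\,T^{3/4}\big)&\text{if }T\le n^2,\\[2pt]
\Theta\big(n^2\log(2T/n^2)\big)&\text{if }T\ge n^2.\end{cases}
\]
\end{corollary}
\begin{proof}
We have $\rho(r,k)=\Theta(\sqrt r)$. For $(n/k)^2\le T\le n^2$, both bounds in Theorem \ref{thm:chol}(ii) are of order $n^2$, and so is $\sqrt n\,T^{3/4}$.
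\end{proof}

\subsection*{Consequences for algorithms}
The lower bounds apply to every method that produces a rescaling sequence under the given rule, whatever it computes between two rescalings. The upper bounds use an optimal solution, and their purpose is to show that the lower bounds cannot be raised.

For the symmetric rule and constant $k$, the optimal order is also attained by a classical algorithm. The short-step method \cite[\S\,2.4.2]{Renegar} takes $O(\sqrt n\,T)$ Newton steps. Each has local norm less than one, that is, $\|U_\ell^{-1}(X_{\ell+1}-X_\ell)U_\ell^{-T}\|_F<1$. By Lemma \ref{lem:dikin} its iterates form a rescaling sequence of width two. So for constant $k$ the factor $\binom{n-1}{k-1}n^{3/2}$ in \eqref{eq:kdk} can be reduced to $\sqrt n$ by changing the steps, and no further.

\section{Balls contained in $\FW_n(k)$}\label{sec:balls}
By Lemma \ref{lem:dikin}, $\FW_n(k)$ contains the spectral norm ball of radius $1/\sqrt n$ around $I$. The eigenvalue bounds of \cite{BDSS,JMPP} give a ball of radius of order $k/n$. We show that the true order is $1/\rho(n,k)$. For the Cholesky rule we need a version in which the Frobenius norm takes the place of the dimension. Let
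\[
\mathcal B_r=\{H\in\mathbb S^n:\|H\|\le1,\ \|H\|_F^2\le r\}.
\]

\begin{theorem}\label{thm:ball}
Let $r\ge k\ge2$ and let $n$ be arbitrary. For every $H\in\mathcal B_r$,
\[
I+\frac{H}{20\rho(r,k)}\in\FW_n(k).
\]
\end{theorem}

We first construct a sparse random vector with approximately the right second moments. Sparsifying by independent sampling is Maurey's idea \cite{Pisier}, and the likelihoods below are variants of Riesz products.

\begin{lemma}\label{lem:sample}
Let $s\ge1$ be an integer, $0<\beta\le1$, $H\in\mathcal B_r$ and $\gamma=s\beta/\sqrt r$. Then $\FW_n(2s)$ contains a matrix $D+\gamma H+H'$, where $D\preceq2I$ is diagonal and $H'\in\frac12\gamma^2e^{2\beta^2s}\,\mathcal B_r$.
\end{lemma}
\begin{proof}
The case $H=0$ is trivial. Otherwise we delete the zero rows and columns of $H$, and restore them as zeros at the end. Put
\[
\theta=\frac{\beta}{\sqrt r},\qquad\pi_j=\frac{(H^2)_{jj}}{\|H\|_F^2},\qquad v_j=\frac{e_j}{\sqrt{\pi_j}},\qquad G_{jl}=\frac{\theta H_{jl}}{\sqrt{\pi_j\pi_l}},
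\]
where $e_j$ is the $j$th unit vector. Then $\sum_j\pi_j=1$ and $\sum_l\pi_lG_{jl}^2=\theta^2\|H\|_F^2\le\beta^2$. Hence $g_j:=\sum_l\pi_l|G_{jl}|\le1$. The numbers $F_{jl}:=1-g_j+|G_{jl}|$ satisfy
\begin{equation}\label{eq:F}
F_{jl}\ge|G_{jl}|,\qquad\sum_l\pi_lF_{jl}=1,\qquad\sum_l\pi_lF_{jl}^2\le1+\beta^2,\qquad\sum_j\pi_jF_{jl}\le1+g_l\le2.
\end{equation}

Let $\mathbb P_0$ be the distribution that gives mass $\pi_j/2$ to each of $\pm v_j$. We sample in three stages.
\begin{enumerate}
\item Let $\xi=0$ with probability $1/2$. Otherwise draw $\xi$ from $\mathbb P_0$.
\item Given $\xi$, draw $\omega=(\omega_1,\dots,\omega_s)$ with independent components. If $\xi=0$, each has law $\mathbb P_0$. If $\xi=\sigma v_j$ with $\sigma=\pm1$, each has density $F_{jl}+\sigma\sigma'G_{jl}$ at the point $\sigma'v_l$, with respect to $\mathbb P_0$. This is a probability density by \eqref{eq:F}.
\item Given $\omega$, draw $\xi_1,\dots,\xi_s$ independently from the conditional law of $\xi$ given $\omega$.
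\end{enumerate}
The vector $x=\sum_a\omega_a+\sum_a\xi_a$ has at most $2s$ nonzero entries, so $\EE\,xx^T\in\FW_n(2s)$. Each pair $(\xi_a,\omega)$ has the law of $(\xi,\omega)$, and $\EE[\omega_a\mid\xi]=\theta H\xi$. Therefore
\[
\EE\,\xi_a\xi_a^T=\tfrac12I,\qquad\EE\,\omega_a\xi_{a'}^T=\tfrac12\theta H\quad(\text{all }a,a'),\qquad\EE\,\omega_a\omega_{a'}^T=\tfrac12\theta^2H^2\quad(a\ne a').
\]
The matrix $\EE\,\omega_a\omega_a^T$ is diagonal, with entries $\frac12(1+\sum_j\pi_jF_{jl})\le\frac32$. For $a\ne a'$ we have $\EE\,\xi_a\xi_{a'}^T=B:=\EE\,\bar\xi\bar\xi^T$, where $\bar\xi=\EE[\xi\mid\omega]$. Adding up gives
\begin{equation}\label{eq:moments}
\tfrac1s\,\EE\,xx^T=D+\gamma H+H',\qquad H'=(s-1)\big(\tfrac12\theta^2H^2+B\big),
\end{equation}
with $D\preceq2I$ diagonal.

It remains to bound $B$. Let $f_j^\pm$ be the density of $\omega$ given $\xi=\pm v_j$, with respect to $\mathbb P_0^{\otimes s}$, and let $\EE_0$ be the expectation under $\mathbb P_0^{\otimes s}$. The unconditional density of $\omega$ is
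\[
Z=\tfrac12+\tfrac14\sum_j\pi_j(f_j^++f_j^-)\ge\tfrac12.
\]
By Bayes' formula, $\bar\xi=w/(4Z)$ with $w_j=\sqrt{\pi_j}\,(f_j^+-f_j^-)$. Hence
\[
0\preceq B=\EE_0\frac{ww^T}{16Z}\preceq\tfrac18\,\EE_0\,ww^T.
\]
Define the psd matrices $\Phi$ and $\Gamma$ by
\[
\Phi_{ij}=\sum_l\pi_lF_{il}F_{jl},\qquad\Gamma_{ij}=\sum_l\pi_lG_{il}G_{jl}=\frac{\theta^2(H^2)_{ij}}{\sqrt{\pi_i\pi_j}}.
\]
By independence, $\EE_0f_i^\sigma f_j^{\sigma'}=(\Phi_{ij}+\sigma\sigma'\Gamma_{ij})^s$. It follows that
\[
\EE_0\,w_iw_j=2\sqrt{\pi_i\pi_j}\,\big[(\Phi_{ij}+\Gamma_{ij})^s-(\Phi_{ij}-\Gamma_{ij})^s\big]=4\theta^2(H^2)_{ij}R_{ij},
\]
where $R=\sum_{d\text{ odd}}\binom sd\,\Gamma^{\circ(d-1)}\circ\Phi^{\circ(s-d)}$. The Schur product theorem gives $R\succeq0$. Since $\binom sd\le s\binom{s-1}{d-1}$,
\[
R_{jj}\le s(\Phi_{jj}+\Gamma_{jj})^{s-1}\le s(1+2\beta^2)^{s-1}\le\kappa:=se^{2\beta^2s}.
\]
Thus $H^2\circ R\preceq I\circ R\preceq\kappa I$. Also $|R_{ij}|\le\kappa$, so $\|H^2\circ R\|_F\le\kappa\sqrt r$. Both norms are monotone on psd matrices, and $0\preceq B\preceq\frac12\theta^2H^2\circ R$. Therefore $B\in\frac12\theta^2\kappa\,\mathcal B_r$. The claim now follows from \eqref{eq:moments}, because $H^2\in\mathcal B_r$ and $(s-1)(1+\kappa)\le s^2e^{2\beta^2s}$.
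\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Take $s=\lfloor k/2\rfloor$, $\nu=\min\{s,\frac15\log(r/s)\}$ and $\beta=\sqrt{\nu/s}$. Then $\gamma=\sqrt{s\nu/r}$. From $s/r\le e^{-5\nu}$ we get $\gamma e^{2\nu}\le\sqrt\nu\,e^{-\nu/2}\le1$. So Lemma \ref{lem:sample} holds with $H'\in\frac\gamma2\mathcal B_r$.

Let $S\in\FW_n(k)^*$ and $h=\max_{H\in\mathcal B_r}\langle S,H\rangle$. Apply the lemma to an $H\in\mathcal B_r$ with $\langle S,H\rangle=-h$. The diagonal of $S$ is nonnegative, so
\[
0\le2\tr S-\gamma h+\tfrac12\gamma h.
\]
Hence $\langle S,I+\frac\gamma4H\rangle\ge\tr S-\frac\gamma4h\ge0$ for all $H\in\mathcal B_r$. By duality, $I+\frac\gamma4\mathcal B_r\subseteq\FW_n(k)$. Finally, $s\ge k/3$ and $\log(r/s)\ge\log(2r/k)\ge(\log2)\log(er/k)$. As $(\log2)/15>1/25$, this gives $\gamma\ge1/(5\rho(r,k))$.
\end{proof}

The obstruction in the other direction is an orthogonal matrix whose small submatrices all have small norm. Its existence follows from the usual net argument for restricted isometries \cite{BDDW}. Restricted isometries were used in \cite{BDMS} to construct elements of $\FW_n(k)^*$.

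\begin{lemma}\label{lem:Q}
Let $r\ge k\ge2$ and $\delta=9/\rho(r,k)$. There is an orthogonal matrix $Q$ of some order $q\in(r/2,r]$ with the following property. If $Y\in\FW_n(k)$ has a principal submatrix
\[
\begin{pmatrix}y_1I&y_2Q\\y_2Q^T&y_3I\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}y_1I&y_2Q^T\\y_2Q&y_3I\end{pmatrix},
\]
then $y_2^2\le\delta^2y_1y_3$.
\end{lemma}
\begin{proof}
Let $q$ be the largest power of two not exceeding $r$. We first find $Q$ such that
\begin{equation}\label{eq:incoherent}
|u^TQv|\le\delta\|u\|\|v\|
\end{equation}
whenever $u$ and $v$ together have at most $k$ nonzero entries. A normalized Hadamard matrix gives \eqref{eq:incoherent} with the constant $k/(2\sqrt q)\le k/\sqrt r$.

Now let $Q$ be Haar distributed. For unit vectors $u,v$ we have $\mathbb P(|u^TQv|>t)\le2e^{-qt^2/2}$ by the bound on spherical caps \cite[Lemma 2.2]{Ball}. There are $\binom{2q}k\le(2er/k)^k$ joint supports of size $k$. For each of them take $\frac14$-nets of the two unit spheres, with at most $9^k$ pairs of points. The maximum of $|u^TQv|$ over the spheres is at most twice its maximum over the nets. For $t^2=10k\log(er/k)/q$, the probability that some pair exceeds $t$ is at most $2(18/e^4)^k<1$. So some $Q$ gives \eqref{eq:incoherent} with the constant $2t\le9\sqrt{k\log(er/k)/r}$. The better of the two matrices satisfies \eqref{eq:incoherent}, and so does its transpose.

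Write $Y=\sum_\alpha x_\alpha x_\alpha^T$, where each $x_\alpha$ has at most $k$ nonzero entries. Let $u_\alpha,v_\alpha$ be the parts of $x_\alpha$ in the two blocks. In the first case of the statement,
\[
q|y_2|=\Big|\sum_\alpha u_\alpha^TQv_\alpha\Big|\le\delta\Big(\sum_\alpha\|u_\alpha\|^2\Big)^{1/2}\Big(\sum_\alpha\|v_\alpha\|^2\Big)^{1/2}=\delta q\sqrt{y_1y_3}.
\]
The second case is the same with $Q^T$ in place of $Q$.
\end{proof}

\begin{corollary}
For $2\le k\le n$, the radius of the largest spectral norm ball around $I$ in $\FW_n(k)$ lies between $1/(20\rho(n,k))$ and $13/\rho(n,k)$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:ball} with $r=n$. If $k\le n/2$, the upper bound follows from \eqref{eq:rho} and Lemma \ref{lem:Q} with $r=n/2$ and $y_1=y_3=1$. Otherwise $\rho(n,k)<\sqrt2$, and the radius is at most one.
\end{proof}

\section{Cholesky factors along a segment}\label{sec:pencil}
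Let $W_0,W_1\succeq0$ with $W_0+W_1\succ0$, and put
\[
X(\tau)=W_0+e^\tau W_1\qquad(\tau\in\mathbb R).
\]
We identify $\tau$ with the point $X(\tau)/(1+e^\tau)$ of the open segment from $W_0$ to $W_1$. Factor $X(\tau)=UU^T$ by either rule, and define
\[
M=M(\tau)=e^\tau U^{-1}W_1U^{-T},\qquad\text{so that}\quad0\preceq M\preceq I.
\]
Then $U^{-1}X(\tau')U^{-T}=I+(e^{\tau'-\tau}-1)M$. Positive scalar factors play no role under either rule. Hence a rescaling sequence may step from $\tau$ to $\tau'$ if and only if
\begin{equation}\label{eq:step}
I+uM(\tau)\in\FW_n(k),\qquad u=e^{\tau'-\tau}-1.
\end{equation}

In the rest of this section $U$ is the Cholesky factor. We will see that $M(\tau)$ cannot stay far from diagonal for long. This is akin to the convergence of the QR algorithm and of the Toda flow \cite{Symes}. Set $E_0=0$ and
\[
E_i=E_i(\tau)=\tr\big(M_{[i]}-(M_{[i]})^2\big)\qquad(1\le i\le n).
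\]
The eigenvalues of $((W_0+W_1)_{[i]})^{-1}(W_1)_{[i]}$ lie in $[0,1]$. For each eigenvalue $\lambda\in(0,1)$, counted with multiplicity, we call $\log\frac{1-\lambda}\lambda$ a \emph{transition time of level $i$}. Let $\varphi(x)=e^x/(1+e^x)^2$, and note that
\begin{equation}\label{eq:phi}
\tfrac14e^{-|x|}\le\varphi(x)\le e^{-|x|},\qquad|\varphi'|\le\varphi,\qquad\int_{\mathbb R}\varphi=1.
\end{equation}

\begin{lemma}\label{lem:energy}
For every $i$ we have
\[
\sum_{a\le i<j}M_{aj}^2\le E_i(\tau)=\sum_\alpha\varphi(\tau-\alpha),
\]
where $\alpha$ runs over the at most $i$ transition times of level $i$.
\end{lemma}
\begin{proof}
We have $E_i=\tr\big((M-M^2)_{[i]}\big)+\sum_{a\le i<j}M_{aj}^2$ and $M-M^2\succeq0$, which gives the inequality. As $U$ is lower triangular, $X(\tau)_{[i]}=U_{[i]}U_{[i]}^T$ and $M_{[i]}=e^\tau U_{[i]}^{-1}(W_1)_{[i]}U_{[i]}^{-T}$. So the eigenvalues of $M_{[i]}$ are the numbers $y=e^\tau\lambda/(1-\lambda+e^\tau\lambda)$, with $\lambda$ as above. If $\lambda\in\{0,1\}$, then $y(1-y)=0$. Otherwise $y(1-y)=\varphi(\tau-\log\frac{1-\lambda}\lambda)$.
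\end{proof}

Put $E=E_1+\dots+E_{n-1}$ and $N=\binom n2$. Then $E$ is a sum of at most $N$ translates of $\varphi$, and
\begin{equation}\label{eq:E}
\sum_{a<j}(j-a)M_{aj}^2\le E(\tau),\qquad|E'|\le E,\qquad\int_{\mathbb R}E\le N.
\end{equation}
Our next lemma says that long steps are possible where $E$ is small.

\begin{lemma}\label{lem:long}
Let $k\ge2$ and $u\ge0$. Then $I+uM(\tau)\in\FW_n(k)$ in each of the following cases:
\begin{enumerate}[(a)]
\item $2u^2E(\tau)\le1$;
\item $u\le1/(200\rho(r,k))$ for some $r\ge\max\{k,\sqrt{E(\tau)}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The diagonal of $M$ is nonnegative. By \eqref{eq:E}, its off-diagonal part has squared Frobenius norm at most $2E$. So (a) follows from Lemma \ref{lem:dikin}.

For (b), cut $\{1,\dots,n\}$ into consecutive intervals $J_1,J_2,\dots$ of length $\lceil r\rceil$, the last one possibly shorter. Write $M=M'+M''+M'''$ as follows. The matrix $M'$ keeps the diagonal blocks indexed by $J_1\cup J_2$, $J_3\cup J_4$, and so on. The matrix $M''$ keeps the blocks $J_2\times J_3$, $J_4\times J_5,\dots$ and their transposes. The matrix $M'''$ is the remainder.

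Both $M'$ and $M''$ are block diagonal, with blocks of spectral norm at most one and order at most $2\lceil r\rceil\le3r$. Hence $\|M'''\|\le3$. The nonzero entries of $M'''$ are at distance more than $r$ from the diagonal, so $\|M'''\|_F^2\le2E/r\le2r$ by \eqref{eq:E}. Let $v=1/(20\rho(3r,k))$. We apply Theorem \ref{thm:ball} to each block of $M'$ and $M''$, and to $M'''/3$. This shows that $I+vM'$, $I+vM''$ and $I+vM'''/3$ lie in $\FW_n(k)$. Their average with weights $\frac15,\frac15,\frac35$ is $I+\frac v5M$. By \eqref{eq:rho} we have $v/5\ge1/(200\rho(r,k))$, and (b) follows by convexity.
\end{proof}

Conversely, an isolated transition time of level $i$ makes the entry $M_{i,i+1}$ large. Together with Lemma \ref{lem:Q}, this will force short steps.

\begin{lemma}\label{lem:short}
Let $1\le i<n$, and suppose that $E_i>0$ and $E_{i-1}+E_{i+1}\le E_i/3$ at the point $\tau$. If $u\ge0$ and $0<\delta\le\frac12$ satisfy
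\begin{equation}\label{eq:pair}
(uM_{i,i+1})^2\le\delta^2(1+uM_{ii})(1+uM_{i+1,i+1}),
\end{equation}
then $u\le6\delta/E_i$.
\end{lemma}
\begin{proof}
Let $\mu=|M_{i,i+1}|$ and $\zeta=E_{i-1}+E_{i+1}$. Let $B$ be the principal submatrix of $M$ indexed by $\{i,i+1\}$. The matrix $R=M_{[i+1]}-(M_{[i+1]})^2$ is psd with trace $E_{i+1}$. Using Lemma \ref{lem:energy} at level $i-1$, we find
\begin{align*}
E_i&=\sum_{a\le i}R_{aa}+\sum_{a<i}M_{a,i+1}^2+\mu^2\le\zeta+\mu^2,\\
\tr(B-B^2)&=R_{ii}+R_{i+1,i+1}+\sum_{a<i}\big(M_{ai}^2+M_{a,i+1}^2\big)\le\zeta.
\end{align*}
In particular $\mu^2\ge\frac23E_i\ge2\zeta$ and $\mu>0$.

Let $1\ge\lambda_1\ge\lambda_2\ge0$ be the eigenvalues of $B$. Then $2\mu\le\lambda_1-\lambda_2\le1$ and $\lambda_2(1-\lambda_2)\le\mu^2/2$. If $\lambda_2\ge\frac12$, we would get $2\mu\le1-\lambda_2\le\mu^2$, which is impossible. Hence $\lambda_2\le\mu^2$.

Inequality \eqref{eq:pair} can be written as $(1-\delta^2)u^2\mu^2\le\delta^2\det(I+uB)$. It therefore implies
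\[
u^2\mu^2\le\tfrac43\delta^2(1+u)(1+u\mu^2).
\]
If $u\le1$, this gives $u\mu\le2\delta$, and so $u\mu^2\le\delta$. If $u\ge1$, it gives $u\mu^2\le\frac83\delta^2(1+u\mu^2)\le\frac43\delta+\frac23u\mu^2$. In both cases $u\le4\delta/\mu^2\le6\delta/E_i$.
\end{proof}

A segment in $\mathbb S^n$ can have on the order of $n^2$ transition times, and they can be placed at will. To see this we use the converse of Cauchy's interlacing theorem.

\begin{theorem}[see {\cite[\S\,4.3]{HJ}}]\label{thm:interlace}
Let $A\in\mathbb S^i$ have eigenvalues $\lambda_1\le\dots\le\lambda_i$, and let $\lambda_1'\le\lambda_1\le\lambda_2'\le\dots\le\lambda_i\le\lambda_{i+1}'$. Then some $A'\in\mathbb S^{i+1}$ with $A'_{[i]}=A$ has the eigenvalues $\lambda_1',\dots,\lambda_{i+1}'$.
\end{theorem}

\begin{lemma}\label{lem:GT}
Given $p^2$ distinct real numbers, there is an orthogonal projection $P\in\mathbb S^{2p}$ of rank $p$ such that these numbers are exactly the transition times for $W_0=I-P$, $W_1=P$. Each of them occurs once, at a single level, and this level is less than $2p$.
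\end{lemma}
\begin{proof}
Map each given number $\alpha$ to $1/(1+e^\alpha)\in(0,1)$. Write the results in increasing order, row by row, into a $p\times p$ array $(\lambda_{aj})$. Its rows and columns are then increasing. For $1\le i\le2p$, let $\Lambda_i$ consist of the entries $\lambda_{aj}$ with $a-j=i-p$, together with $\max\{i-p,0\}$ zeros and equally many ones. The list $\Lambda_i$ has $i$ members.

Adjacent diagonals of the array interlace. For $i<p$, this says that $\Lambda_i$ interlaces $\Lambda_{i+1}$. For $i\ge p$, the diagonal belonging to $\Lambda_{i+1}$ is the shorter one, and the additional zero and one give the same conclusion. So the lists form a Gelfand--Tsetlin pattern. Repeated use of Theorem \ref{thm:interlace} yields $P$ such that $P_{[i]}$ has spectrum $\Lambda_i$ for all $i$. The last list consists of $p$ zeros and $p$ ones, so $P$ is a projection of rank $p$.
\end{proof}

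\section{Complexity analysis}\label{sec:complexity}
We now prove Theorems \ref{thm:sym} and \ref{thm:chol}. Assumption \ref{ass} is in force throughout this section.

\subsection*{Upper bounds}
Consider any instance and let $X_0=z_{\eta_0}$. The optimality condition for $X_0$ states that
\[
\eta_0\langle A_0,X_0-X\rangle=n-\langle X_0^{-1},X\rangle\quad\text{for all feasible }X.
\]
So the objective has compact sublevel sets on the feasible set, and an optimal solution $X^*$ exists. The same identity gives $\langle X_0^{-1},X^*\rangle\le n$ and $\langle A_0,X_0\rangle-v^*\le n/\eta_0$.

We move along the segment with $W_0=X_0$ and $W_1=X^*$, which is also used to prove strict decrease in \cite{AH,LZ}. Every point $\tau\ge T$ is $\varepsilon$-optimal. The psd matrix $\frac1nU_0^{-1}X^*U_0^{-T}$ has trace at most one. By Lemma \ref{lem:dikin}, the first step can therefore go to $\tau_1=-\log n$. It remains to cross the interval $[-\log n,T]$, which has length at most $2T$. In each case we give an admissible step length $\Delta_\ell$ at $\tau_\ell$, put $\tau_{\ell+1}=\tau_\ell+\Delta_\ell$, and count the indices $\ell\ge1$ with $\tau_\ell<T$.

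\begin{proof}[Proof of the upper bound in Theorem \ref{thm:sym}]
We have $M(\tau)\in\mathcal B_n$, and $e^\Delta-1\le2\Delta$ for $0\le\Delta\le1$. By Theorem \ref{thm:ball} and \eqref{eq:step}, the length $\Delta_\ell=1/(40\rho(n,k))$ is admissible. The count is at most $\lceil80T\rho(n,k)\rceil$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:chol}(i)]
Let $r_0=n/\sqrt T\ge k$ and $\rho_0=\rho(r_0,k)$. Put
\[
y_\ell=\max\Big\{1,\frac{\sqrt{E(\tau_\ell)}}{r_0}\Big\},\qquad\Delta_\ell=\frac1{400\rho_0\sqrt{y_\ell}}.
\]
This length is admissible by \eqref{eq:rho} and Lemma \ref{lem:long}(b) with $r=y_\ell r_0$. We have $\sqrt{y_\ell}\le1+E(\tau_\ell)/r_0^2$. Since $|E'|\le E$, we also have $E(\tau_\ell)\le2E(\tau)$ on $[\tau_\ell,\tau_\ell+\Delta_\ell]$. Hence
\[
1=400\rho_0\Delta_\ell\sqrt{y_\ell}\le400\rho_0\int_{\tau_\ell}^{\tau_\ell+\Delta_\ell}\Big(1+\frac{2E(\tau)}{r_0^2}\Big)d\tau.
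\]
The intervals of integration do not overlap and lie in $[-\log n,T+1]$. Summing over $\ell$ and using \eqref{eq:E}, we bound the count by $400\rho_0(2T+1+2N/r_0^2)\le400\rho_0(3T+1)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:chol}(ii)]
If $E$ vanishes identically, then every step is admissible by Lemma \ref{lem:long}(a). Otherwise $E>0$ everywhere, and that lemma allows
\[
\Delta_\ell=\log\big(1+(2E(\tau_\ell))^{-1/2}\big).
\]
If $E(\tau_\ell)\ge1/e$, then $|E'|\le E$ gives
\[
\int_{\tau_\ell}^{\tau_\ell+\Delta_\ell}E\ge E(\tau_\ell)(1-e^{-\Delta_\ell})=\frac{E(\tau_\ell)}{1+\sqrt{2E(\tau_\ell)}}\ge\frac16.
\]
So there are at most $6N$ such steps.

Sort the other steps into classes indexed by $x=1,2,4,\dots$, according to $e^{-2x}\le E(\tau_\ell)<e^{-x}$. A step in class $x$ has $\Delta_\ell\ge\log(1+e^{x/2}/\sqrt2)\ge x/4$. Moreover, $E\ge e^{-3x}$ on $[\tau_\ell,\tau_\ell+x/4]$.

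We bound the measure of $\{E\ge e^{-3x}\}$. The points within distance $3x$ of one of the at most $N$ transition times occurring in $E$ have measure at most $6xN$. On the complement, $E$ has integral at most $2Ne^{-3x}$ by \eqref{eq:phi}. By Markov's inequality, $\{E\ge e^{-3x}\}$ has measure at most $6xN+2N\le8xN$. So each class contains at most $32N$ steps.

There are $O(\log(2+T/N))$ classes with $x<T/N$. The steps in the remaining classes have length at least $T/(4N)$, so there are at most $8N+1$ of them in total.
\end{proof}

\subsection*{Lower bounds}
Our examples all have the following form. Let $P$ be an orthogonal projection of order $n'\in[n/2,n]$ and rank $n'/2$. Put
\[
W_0=(I-P)\oplus I_{n-n'},\qquad W_1=P\oplus I_{n-n'},\qquad A_0=\tfrac2{n'}(I-P)\oplus0.
\]
Let the equations $\mathcal A(X)=b$ define the line through $W_0$ and $W_1$. The feasible solutions are $(1-t)W_0+tW_1$ with $0\le t\le1$. The objective value is $1-t=1/(1+e^\tau)$, so $v^*=0$.

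The central point $z_\eta$ minimizes $\eta(1-t)-\frac{n'}2\log(t(1-t))$, which gives $\eta=n'\sinh\tau$. We take $\eta_0=n'\sinh1$, so that every sequence starts at $\tau=1$. Then $\varepsilon\le2e^{-T}$. By Assumption \ref{ass} we may suppose $T\ge24$, and then every $\varepsilon$-optimal point has
\begin{equation}\label{eq:target}
\tau\ge T-2.
\end{equation}
Both endpoints of the segment are singular, so they can only occur as the last iterate. The points reachable in one step form a convex set. A finite bound on the steps from $\tau$ therefore also excludes a step to $W_1$, and it suffices to consider finite $\tau'$ in \eqref{eq:step}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:sym}]
Take $Q$ and $\delta$ from Lemma \ref{lem:Q} with $r=n/2$. Then $\delta\le13/\rho(n,k)\le\frac12$. Let
\[
P=\frac12\begin{pmatrix}I&Q\\Q^T&I\end{pmatrix}.
\]
Under the symmetric rule, the leading block of $M(\tau)$ equals $P$ for every $\tau$. By \eqref{eq:step} and Lemma \ref{lem:Q}, a forward step satisfies $u/2\le\delta(1+u/2)$. Hence $\tau'-\tau\le u\le4\delta$. In view of \eqref{eq:target}, at least $(T-3)/(4\delta)\ge T\rho(n,k)/104$ steps are needed.
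\end{proof}

For the Cholesky rule we spread many transition times evenly. We then replace the entries of the projection by orthogonal blocks, so that each transition is slow.

\begin{lemma}\label{lem:hard}
Let $p\ge1$ be an integer, $L=T/(6p^2)$ and $r=n/(6p)$. Suppose that $L\ge4$, $r\ge k$ and $\delta:=9/\rho(r,k)\le1/48$. Then
\[
\Kc(n,k,T)\ge2p^2\max\Big\{\frac1{192\,\delta},\ \log_2L\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{The instance.} For $d=1,2,3$, let $P_d\in\mathbb S^{2p}$ be given by Lemma \ref{lem:GT} for the transition times
\[
jL,\qquad1\le j\le3p^2,\quad j\equiv d\pmod3.
\]
Take $Q$ of order $q$ from Lemma \ref{lem:Q}, and let $V=\mathrm{diag}(I,Q,I,Q,\dots,I,Q)$ have $2p$ blocks. For a matrix $A$ of order $2p$, write $\widehat A=V^T(A\otimes I_q)V$. We use the projection $P=\widehat P_1\oplus\widehat P_2\oplus\widehat P_3$, of order $n'=6pq\in(n/2,n]$.

The map $A\mapsto\widehat A$ is linear and respects products and transposes. If $A$ is lower triangular with positive diagonal, then so is $\widehat A$, because its diagonal blocks are $A_{ii}I$. So the map respects Cholesky factors. Let $M^{(d)}(\tau)$ be the matrix of Section \ref{sec:pencil} for the pair $I-P_d$, $P_d$. It follows that $M(\tau)$ has the diagonal blocks $\widehat{M^{(d)}}(\tau)$. The block in position $(i,i+1)$ of $\widehat A$ is $A_{i,i+1}Q$ or $A_{i,i+1}Q^T$. By \eqref{eq:step} and Lemma \ref{lem:Q}, every forward step satisfies \eqref{eq:pair} for each of the matrices $M^{(d)}(\tau)$ and each $i<2p$.

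\emph{One step.} Let $1\le j\le3p^2$ and $x=|\tau-jL|$. Suppose that $x\le L$, or that $j=1$ and $\tau\le L$. Consider the matrix $M^{(d)}$ to which the transition time $jL$ belongs, and let $i$ be its level. The other transition times of this matrix have the form $(j+3h)L$ with $h\ne0$, and such a time is at distance at least $x+|h|L$ from $\tau$. By Lemma \ref{lem:energy} and \eqref{eq:phi},
\[
E_i\ge\tfrac14e^{-x},\qquad E_{i-1}+E_{i+1}\le\frac{2e^{-x}}{e^L-1}\le\tfrac1{12}e^{-x}.
\]
Lemma \ref{lem:short} gives $u\le24\delta e^x$. In terms of $y=e^{\tau-jL}$ and $y'=e^{\tau'-jL}$, this reads
\begin{equation}\label{eq:rec}
y'\le y+24\delta\max\{1,y^2\}.
\end{equation}
Backward steps satisfy \eqref{eq:rec} trivially. Applying \eqref{eq:rec} to the first transition time that is at least $\tau$, and using $24\delta\le\frac12$, we obtain for all $1\le j\le3p^2$
\begin{equation}\label{eq:nojump}
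\tau\le jL\quad\Longrightarrow\quad\tau'\le jL+\log\tfrac32.
\end{equation}

\emph{Counting.} The sequence starts at $1<L$. By \eqref{eq:target} it ends beyond $3p^2L=T/2$. Fix $1\le j<3p^2$. Take the first iterate beyond $(j+1)L$, and the last iterate before it that is at most $jL$. Let $\nu$ be the number of iterates strictly between these two. They all lie in $(jL,(j+1)L]$. By \eqref{eq:nojump} we have $\nu\ge1$, and the first of them has $y\le\frac32$.

The function $\psi(y)=y+24\delta y^2$ is increasing for $y>0$, so \eqref{eq:rec} shows that its $\nu$th iterate satisfies $\psi^\nu(\frac32)\ge e^L$. For $y\le2$ we have $\psi(y)\le y+96\delta$, and hence $\nu\ge1/(192\delta)$. For $y\ge2$ we have $\psi(y)\le y^2$. Hence $e^L\le\psi^\nu(2)\le2^{2^\nu}$ and $\nu\ge\log_2L$. There are $3p^2-1\ge2p^2$ disjoint intervals $(jL,(j+1)L]$, which completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:chol}]
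Choose an absolute constant $C_1\ge1$ such that $\rho(r,k)\ge432$ whenever $r\ge C_1k$. Let
\[
p=\Big\lfloor\min\Big\{\sqrt{T/24},\ \frac n{6C_1k}\Big\}\Big\rfloor.
\]
By Assumption \ref{ass} we have $p\ge1$, and the hypotheses of Lemma \ref{lem:hard} hold.

If $T\le(n/k)^2$, then $p\ge\sqrt T/(12C_1)$ and $r=n/(6p)\ge n/(2\sqrt T)$. By \eqref{eq:rho}, $\rho(r,k)\ge\rho(n/\sqrt T,k)/\sqrt2$. The first term of the maximum in Lemma \ref{lem:hard} gives (i).

If $T\ge(n/k)^2$, then $p\ge n/(12C_1k)$ and $L\ge\max\{4,Tk^2/n^2\}$. The second term gives (ii).
\end{proof}

\section{Discussion and future prospects}\label{sec:discussion}

\subsection*{Algorithms for the Cholesky rule}
Suppose that the feasible set is a segment. Minimizing the objective over the rescaled cone, as in \cite{AH}, then advances at least as far as the steps in Section \ref{sec:complexity}. Our counts only use that the intervals $[\tau_\ell,\tau_\ell+\Delta_\ell]$ do not overlap. So on such programs, which include all our examples, this greedy method attains the upper bounds without knowing $X^*$. For general SDPs we have not given an algorithm that attains the bounds of Theorem \ref{thm:chol} without first solving the problem by other means.

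\subsection*{Growing factor width}
The two bounds in Theorem \ref{thm:chol}(ii) differ by a factor of order at most $k^2$. We have not determined the dependence on $k$ in that range.

\subsection*{Scope of the lower bounds}
The proofs use that all iterates are feasible and that the factor is chosen by one of the two rules. They say nothing about infeasible methods, about Cholesky factorization with pivoting, or about rescaling in an eigenbasis of the iterate. Our examples also have $\binom{n+1}2-1$ equality constraints. The bound \eqref{eq:kdk} does not depend on the number of constraints, but it would be interesting to know how much shorter a rescaling sequence can be when there are few of them.

\end{document}
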